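# Causal Influence Maximization with Third-Order Guarantees, Uniformly over Subcritical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The welfare produced by a cascade depends on the distribution of each individual's final exposure. Cao et al. (2026) replace exposures by their means and prove that, for a fixed graph and seed budget, the welfare error is $O(\varepsilon^2)$ when edge probabilities are at most $\varepsilon$. We construct a deterministic surrogate whose error is $O(\varepsilon^3)$ in the same setting, for arbitrary Lipschitz responses. The guarantee does not require a fixed graph. On every subcritical network, the error per seed is $O(\varepsilon)$ times the sensitivity of welfare to one activation, with a constant that depends only on the network's susceptibility. Every surrogate built from expected activations has worst-case error of order $\varepsilon^2$ in the first setting, and an error that does not vanish in the second. The new surrogate is computed by two contracting iterations, so the welfare-evaluation bound also loses its simulation term.

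## 1 Introduction

An intervention that spreads through a network is judged by the outcomes it leaves behind. Classical influence maximization counts the individuals who are reached (Kempe et al., 2003). Cao et al. (2026) study a richer objective, in which each outcome responds nonlinearly to the number of active contacts. Their main result (Theorem 4.3 and Corollary 4.4 there) says that evaluating the responses at the expected counts changes welfare by at most $B_{\rm str}\varepsilon^2$. The constant $B_{\rm str}$ counts pairs of simple paths, and on a complete graph it grows superexponentially. They accordingly state the rate for a fixed graph and budget.

Consider a platform on which each user has $d$ contacts and passes a feature to each with probability $1/(4d)$. Cascades stay small, and for large $d$ every edge is weak. Yet a seed still activates two or more users with probability bounded away from zero. A user who watches all of them has a random exposure that its mean does not summarize. Small edge probabilities therefore do not make the expected-exposure surrogate accurate. We show that they do make a different surrogate accurate.

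Let $K$ be the budget, $\lambda$ the largest total hazard into or out of a node, and $\Lambda$ the sensitivity of welfare to one activation (Section 3). We prove three results. First, our surrogate $F^\dagger$ satisfies
$$
\sup_{|S|\le K}|F(S)-F^\dagger(S)|\le C\,\varepsilon\,\Lambda\min\{\lambda K,(\lambda K)^2\},
$$
where $C$ depends only on the susceptibility (Theorem 4.1). On a fixed graph $\lambda=O(\varepsilon)$, so the error is of third order. Second, the bound carries over to fitted responses and selected seeds without a Monte Carlo term (Corollary 4.3). Third, no surrogate based on expected activations can achieve these rates (Proposition 5.2).

The table lists worst-case errors. Only the upper bound $O(\varepsilon^2)$ appears in Cao et al.

| Surrogate | Fixed graph and budget | Any size and budget, $\lambda$ a small constant |
|---|---|---|
| Expected exposures | $\Theta(\varepsilon^2)$ | $\Theta(\Lambda K)$ |
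| $F^\dagger$ | $\Theta(\varepsilon^3)$ | $\Theta(\varepsilon\Lambda K)$ |

## 2 Related Work

**Evaluating cascades.** Lemonnier et al. (2014) bound expected spread through the hazard matrix, which we also use. Abbe et al. (2017) and Lokhov and Saad (2019) use nonbacktracking and message-passing recursions, and Požar and Krész (2026) survey and extend such methods. These works concern marginal activation probabilities. Burkholz and Quackenbush (2021) compute the cascade-size distribution exactly on trees and assess an extension to other graphs empirically. Averaging simulated outcomes gives unbiased randomized estimates; Sadeh et al. (2020) study the sample complexity for spread.

**Epidemic limit theorems.** The independent cascade is a Reed–Frost epidemic. Its branching approximation (Ball and Donnelly, 1995) and Gaussian limits (von Bahr and Martin-Löf, 1980; Neal, 2006) are classical. Our bound is non-asymptotic and uses one formula for every number of seeds and every subcritical weight matrix. The shape of that formula was suggested by the final-size identities of Ball (1986) and Picard and Lefèvre (1990). Approximating a law by a signed measure is standard in compound Poisson approximation (see Roos, 2017).

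**Accuracy of mean-field models.** Allmeier and Gast (2022), Keliger and Ráth (2024) and Ying (2026) bound mean-field errors for marginals and population averages in heterogeneous systems. We borrow from this literature the device of summing the one-step errors of an approximation along the true process. Our target is different: it is the law of a count that need not concentrate.

## 3 Problem Formulation

### 3.1 Propagation

Let $G=(V,E)$ be a directed graph on $n$ nodes without loops. Each edge $(j,k)$ is live independently with probability $p_{jk}$, and $p_{jk}=0$ for non-edges. For a seed set $S$, let $A(S)$ be the set reachable from $S$ along live edges, and let $z_\infty(S)$ be its indicator vector. Write $q_i(S)=\mathbb P(i\in A(S))$ and $\mathcal S_K=\{S:|S|\le K\}$, where $K\ge1$.

The *hazard matrix* is $H_{jk}=-\log(1-p_{jk})$. Let $\lambda$ be its largest row or column sum.

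**Assumption 3.1 (Subcritical propagation).** All $p_{jk}\le\varepsilon\le1/2$. The series $\sum_{t\ge0}H^t$ converges, and its row and column sums are at most $\chi$, where $\chi\ge2$.

We call $\chi$ the *susceptibility*. A finite $\chi$ exists exactly when $H$ has spectral radius below one. If $\lambda\le1/2$, one can take $\chi=2$. The assumption therefore holds automatically when $\varepsilon\to0$ on a fixed graph.

### 3.2 Outcomes and welfare

Following Cao et al., each node $i$ has source sets $N_i^\pm$ and mean outcome
$$
Y_i(z)=\alpha_iz_i+f_i^+\Big(\sum_{j\in N_i^+}z_j\Big)-f_i^-\Big(\sum_{j\in N_i^-}z_j\Big).
$$
Steady-state welfare is $F(S)=\mathbb E\sum_iY_i(z_\infty(S))$. They require $f_i^\pm$ to be nondecreasing and concave. We impose no shape condition.

A *channel* is a pair $(N,f)$ with $N\subseteq V$ and $f:\{0,\dots,|N|\}\to\mathbb R$. Node $i$ contributes the channels $(\{i\},k\mapsto\alpha_ik)$, $(N_i^+,f_i^+)$ and $(N_i^-,-f_i^-)$. Channels with the same source set may be merged. Those with $N=\varnothing$ are constants, and we omit them. If $\mathcal C$ is the list of channels and $K_N(S)=|A(S)\cap N|$, then
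$$
F(S)=\sum_{(N,f)\in\mathcal C}\mathbb Ef(K_N(S)).
$$
The surrogate $\widetilde F$ of Cao et al. replaces each term by $f(\mathbb EK_N(S))$, with $f$ interpolated linearly. Define
$$
L(f)=\max_k|f(k+1)-f(k)|,\qquad
\Lambda=\max_{j\in V}\sum_{(N,f)\in\mathcal C:\,j\in N}L(f),\qquad
\psi=\min\{\lambda K,(\lambda K)^2\}.
$$
Changing the state of one node changes the total outcome by at most $\Lambda$.

## 4 Framework and theoretical analysis

We first approximate the characteristic function of each exposure count. We then pass to welfare, fitted responses and seed selection. Throughout, $C$ and $c$ denote positive constants that depend only on $\chi$.

### 4.1 Structural reduction

**Forward pass.** Solve the classical final-size equations
$$
x_k=1-(1-\mathbf 1_S(k))\exp\Big(-\sum_jx_jH_{jk}\Big),\qquad x\in[0,1]^V. \tag{1}
$$

**Backward pass.** For a source set $N$ and a real frequency $\theta$, find $w\in\mathbb C^V$ with $\operatorname{Re}w\ge0$ such that
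$$
u_k=1-e^{\mathrm i\theta\mathbf 1_N(k)-w_k},\qquad
w_j=\sum_kH_{jk}(1-x_k)\Big(u_k-\frac{x_k|u_k|^2}{2}\Big). \tag{2}
$$
Both systems have unique solutions (Lemma C.2). Set
$$
\Phi_{N,S}(\theta)=\prod_{k\in V}(1-x_ku_k)\,e^{x_kw_k}. \tag{3}
$$

Informally, $1-u_k$ is the characteristic function of the exposure caused by activating $k$. The factors $1-x_ku_k$ treat all nodes as independent roots of such cascades. This counts descendants twice, and the factors $e^{x_kw_k}$ remove the excess. The quadratic term in (2) ensures that $|\Phi_{N,S}|\le1$.

Given a channel with $|N|=d$, extend $f$ to an even $2d$-periodic function on $\mathbb Z$. This preserves $L(f)$. Write $f(k)=\sum_{l=0}^{2d-1}f_le^{\mathrm i\pi lk/d}$, and define
$$
\langle f,\Phi\rangle=\sum_{l=0}^{2d-1}f_l\,\Phi(\pi l/d),\qquad
F^\dagger(S)=\sum_{(N,f)\in\mathcal C}\langle f,\Phi_{N,S}\rangle .
$$
If $\Phi$ were the true characteristic function of $K_N(S)$, then $\langle f,\Phi\rangle$ would equal $\mathbb Ef(K_N(S))$. The value $F^\dagger(S)$ is real because $\Phi_{N,S}(-\theta)=\overline{\Phi_{N,S}(\theta)}$.

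**Theorem 4.1 (Exposure reduction on subcritical networks).** Under Assumption 3.1, every channel and every $S\in\mathcal S_K$ satisfy
$$
\big|\mathbb Ef(K_N(S))-\langle f,\Phi_{N,S}\rangle\big|\le C\,\varepsilon\,L(f)\min\{\psi,|N|\}.
$$
Moreover,
$$
\sup_{S\in\mathcal S_K}|F(S)-F^\dagger(S)|\le C\,\varepsilon\,\Lambda\,\psi .
$$

The constant does not involve the number of nodes, the degrees, the budget or the source sets. In the platform example, take neighborhoods as source sets, and let $|\alpha_i|$ and all response slopes be at most one. Then $\Lambda\le2d+1$ and $\varepsilon=1/(4d)$. The total error is $O(1)$ per seed, while the welfare can be of order $d$ per seed.

**Corollary 4.2 (Third-order approximation).** Suppose all in- and out-degrees are at most $d_{\max}$ and all $p_{jk}\le\varepsilon\le1/(4d_{\max})$. Then, for an absolute constant $C_0$,
$$
\sup_{S\in\mathcal S_K}|F(S)-F^\dagger(S)|\le C_0\,\Lambda K^2d_{\max}^2\,\varepsilon^3 .
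$$

The proof of Theorem 4.1 rests on one observation. If nodes are seeded independently at random, the true characteristic function is affine in each seeding probability. We show that (3) is affine up to $O(\varepsilon)$ in a suitably chosen coordinate. It is then nearly a martingale as the cascade is revealed one node at a time.

### 4.2 Estimation and welfare evaluation

Fixed-point iteration solves (1) and (2) at a cost of $O(n+|E|)$ operations per sweep. A value of $\Phi_{N,S}$ is obtained to accuracy $\epsilon'\le1/2$ in at most $C\log(n/\epsilon')$ sweeps (Appendix C.3). Hence $F^\dagger(S)$ is computable in deterministic polynomial time.

Let $\widehat f$ be any estimate of the response $f$ in each channel. Let $\widehat F^\dagger$ and $\widehat\Lambda$ be computed from these estimates, and put $e_{\rm stat}=\sum_{(N,f)\in\mathcal C}\|\widehat f-f\|_\infty$. Note that $\widehat\Lambda\le\Lambda+2e_{\rm stat}$.

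**Corollary 4.3 (Uniform evaluation and seed selection).** Under Assumption 3.1,
$$
\sup_{S\in\mathcal S_K}|\widehat F^\dagger(S)-F(S)|\le e_{\rm tot}:=C\varepsilon\widehat\Lambda\psi+e_{\rm stat}.
$$
If $\widehat S\in\mathcal S_K$ satisfies $\widehat F^\dagger(\widehat S)\ge\rho\max_{\mathcal S_K}\widehat F^\dagger$ with $0<\rho\le1$, then $F(\widehat S)\ge\rho\max_{\mathcal S_K}F-(1+\rho)e_{\rm tot}$.

The quantity $e_{\rm stat}$ is the response error in inequality (17) of Cao et al., so their statistical bounds apply to it unchanged. Compared with their Theorem 4.6, the structural term gains an order and the simulation term disappears.

## 5 Comparison with first-moment surrogates

We first give the expected-exposure surrogate a bound on the same scale.

**Proposition 5.1 (Expected exposures).** Under Assumption 3.1, $\sup_{S\in\mathcal S_K}|F(S)-\widetilde F(S)|\le12\chi^3\Lambda\psi$.

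Theorem 4.1 improves on this by a factor $\varepsilon$, and the change of surrogate is necessary. Call a surrogate *first-moment* if its value at $S$ depends on the edge probabilities only through $(q_i(S))_{i\in V}$. It may depend arbitrarily on the graph and the responses. The surrogate $\widetilde F$ is of this kind.

**Proposition 5.2 (Lower bounds).** Let $d,K\ge1$ and $0<d\varepsilon\le1/8$. There is a graph on $K(2d+2)$ nodes and a set $S$ of $K$ seeds with the following properties. All instances below have $\chi=2$, $\Lambda=1$ and $d\varepsilon\le\lambda\le4d\varepsilon$.

(a) There are two instances such that every first-moment surrogate has error at least $K(d\varepsilon)^2/4$ at $S$ on one of them.

(b) There is an instance with $F(S)-F^\dagger(S)=\tfrac12K\varepsilon(d\varepsilon)^2(1+O(\varepsilon))$.

Taking $d=1$ gives the lower bounds in the first column of the table. Holding $d\varepsilon$ constant gives those in the second.

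## 6 Conclusion

Expected activations determine steady-state welfare only to second order on a fixed graph, and only up to a constant error per seed on large networks. One forward pass and one family of backward passes reduce both errors by a factor $\varepsilon$. The guarantee holds throughout the subcritical regime, for every budget and every Lipschitz response.

## Appendix A. Notation

Inequalities between vectors, and functions of vectors, are taken entrywise. For a pair $\boldsymbol\zeta=(\zeta,\zeta^*)\in\mathbb C^2$ we write $|\boldsymbol\zeta|=\max\{|\zeta|,|\zeta^*|\}$. The star is a label, not conjugation. A complex frequency is written $\theta=\vartheta+\mathrm i\tau$. Fix a source set $N$, and put
$$
\gamma=1+\frac1{4\chi},\qquad \delta=\frac{\log\gamma}{16\chi^2},\qquad
\mathcal R=\{\theta:|\vartheta|\le\pi,\ |\tau|\le2\delta\},
$$
$$
\Gamma=\sum_{t\ge0}(\gamma H)^t,\qquad T=\Gamma-I,\qquad h=\Gamma\mathbf 1_N,\qquad b=\Gamma^3\mathbf 1_N .
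$$

## Appendix B. Limitations

The surrogate needs the edge probabilities themselves, not only a simulator. The theorem concerns independent live edges, as does the second-order rate that it improves. We have not optimized the dependence of $C$ on $\chi$, and we make no claim for critical or supercritical networks. As in Cao et al., the seed-selection statement assumes an approximation guarantee for the optimizer. We report no experiments.

## Appendix C. Proofs

### C.1 Preliminaries: matrices and moments

Since $p_{jk}\le1/2$, we have $p_{jk}\le H_{jk}\le2\varepsilon$. Also $\lambda\le\chi$. The vector $\omega=\sum_tH^t\mathbf 1$ has entries in $[1,\chi]$, and $H\omega=\omega-\mathbf 1\le(1-1/\chi)\omega$. Hence
$$
H^t\mathbf 1\le\chi(1-1/\chi)^t\mathbf 1, \tag{4}
$$
and the same holds for $H^\top$. We have $\gamma(1-1/\chi)\le1-1/(2\chi)$ and $\gamma^2(1-1/\chi)<1$. In particular, the row and column sums of $\Gamma$ are at most $C$. From $T=\gamma\Gamma H=\gamma H\Gamma$ and $H_{jj}=0$ we obtain
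$$
T_{jk}\le C\varepsilon,\qquad \sum_k(T_{jk}+T_{kj})\le C\lambda,\qquad
T_{jj}=\gamma\sum_{l\ne j}H_{jl}T_{lj}\le C\varepsilon\lambda. \tag{5}
$$
Moreover $h\le\Gamma h\le b\le C\mathbf 1$ and $Th\le\gamma Hb\le C\lambda\mathbf 1$.

We often use the fact that $g\le g'+\gamma Hg$ implies $g\le\Gamma g'$ for nonnegative vectors. This remains true when $H$ is restricted to a subset of the nodes. The symbols $\Gamma,T,h,b$ and $Hb$ always refer to the whole graph.

**Lemma C.1 (Moments).** For $S\in\mathcal S_K$, the count $X=|A(S)\setminus S|$ satisfies $\mathbb EX\le\chi\lambda K$ and $\mathbb EX(X-1)\le3\chi^3(\lambda K)^2$.

*Proof.* This is the tree-graph argument of Aizenman and Newman (1984). Paths of positive length from a given node have total $H$-weight at most $\chi\lambda$. A union bound gives the first claim.

For the second, take a live forest rooted at $S$ that spans $A(S)$, and consider the root paths of two distinct active non-seeds. Either they are edge-disjoint, or they share an initial segment of positive length. In the latter case they continue along edge-disjoint paths, at least one of positive length. A union bound gives $\mathbb EX(X-1)\le(\chi\lambda K)^2+(\chi\lambda K)\cdot2\chi^2\lambda$. ∎

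### C.2 States and fixed points

A *state* is a pair $(W,a)$ with $W\subseteq V$ and $a\in[0,1]^W$. With $H$ restricted to $W$, its forward system is
$$
x_k=1-(1-a_k)e^{-v_k},\qquad v=H^\top x. \tag{6}
$$

To continue (2) to complex $\theta$, we treat the conjugate of $u$ as a separate unknown. Let $\Omega$ be the convex set of pairs $\boldsymbol\zeta=(\zeta,\zeta^*)$ whose real parts are both at least $-\frac12\log\gamma$. Put $u=1-e^{-\zeta}$, $u^*=1-e^{-\zeta^*}$ and
$$
\boldsymbol\eta(x,\boldsymbol\zeta)=(1-x)\big(u(1-xu^*/2),\ u^*(1-xu/2)\big).
$$
For $x\in[0,1]$ and $\boldsymbol\zeta\in\Omega$ we have $|e^{-\zeta}|\le\sqrt\gamma$, $|1-xu/2|\le\sqrt\gamma$ and $|u|\le\sqrt\gamma\min\{2,|\zeta|\}$. The same bounds hold with stars. The two partial derivatives in $\boldsymbol\zeta$ of either component of $\boldsymbol\eta$ therefore have moduli summing to at most $\gamma(1-x)(1+x)$. Thus $\boldsymbol\eta$ is $\gamma$-Lipschitz in $\boldsymbol\zeta$. Also
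$$
|\boldsymbol\eta|\le(1-x)\min\{\gamma|\boldsymbol\zeta|,\ |\boldsymbol\zeta|+C|\boldsymbol\zeta|^2\},\qquad
|\partial_x\boldsymbol\eta|\le C|\boldsymbol\zeta|,\qquad
|\partial_x^2\boldsymbol\eta|\le C|\boldsymbol\zeta|^2, \tag{7}
$$
and all second derivatives of $\boldsymbol\eta$ are bounded by $C$.

The backward system of the state is
$$
\boldsymbol\zeta_k=(-\mathrm i\theta,\mathrm i\theta)\mathbf 1_N(k)+\sum_{l\in W}H_{kl}\,\boldsymbol\eta(x_l,\boldsymbol\zeta_l). \tag{8}
$$
Let $y_k$ be the first component of $\boldsymbol\eta(x_k,\boldsymbol\zeta_k)$. Put $w=Hy=\zeta+\mathrm i\theta\mathbf 1_N$ and $D_k=1-x_ku_k$. For $J\subseteq W$, define
$$
\Phi^J=e^{x^\top w}\prod_{k\in W\setminus J}D_k,\qquad \Phi_{W,a}=\Phi^\varnothing .
$$

**Lemma C.2 (Fixed points).** System (6) has a unique solution in $[0,1]^W$. For $|\tau|<4\delta$, system (8) has a unique solution in $\Omega^W$, which is smooth in $a$ and holomorphic in $\theta$. The functions $w$ and $\Phi_{W,a}$ are $2\pi$-periodic, and $\Phi_{W,a}(0)=1$. For real $\theta$ we have $\zeta^*=\bar\zeta$ and $\operatorname{Re}\zeta\ge0$. In particular, (1) and (2) have unique solutions, and $\Phi_{N,S}=\Phi_{V,\mathbf 1_S}$.

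*Proof.* The map in (6) preserves $[0,1]^W$. It contracts by the factor $1-1/\chi$ in the maximum norm weighted by $\sum_t(H^\top)^t\mathbf 1$.

On $\Omega^W$, the map in (8) has Lipschitz constant at most $1-1/(2\chi)$ in the norm $\max_k|\boldsymbol\zeta_k|/\omega_k$. This gives uniqueness. For real $\theta$, the map preserves the closed set $\{\zeta^*=\bar\zeta,\ \operatorname{Re}\zeta\ge0\}$, because $|1-u|\le1$ implies $|u|^2\le2\operatorname{Re}u$. So it has a fixed point there.

Adding $\mathrm i\tau$ to $\theta$ moves the map by at most $|\tau|$. If $|\tau|<4\delta$, the ball of radius $2\chi|\tau|$ about the real solution lies in the interior of $\Omega^W$ and is mapped into itself. This gives existence.

Fixed points of uniform contractions depend continuously on parameters, and the implicit function theorem then gives the stated regularity. Periodicity follows from uniqueness. So does the value at $\theta=0$, where $\boldsymbol\zeta=0$. ∎

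Suppose $a_j=1$. Then $x_j=1$, $\boldsymbol\eta(x_j,\cdot)=0$ and $D_je^{w_j}=e^{\mathrm i\theta\mathbf 1_N(j)}$. The remaining equations are those of a smaller state, so
$$
\Phi_{W,a}=e^{\mathrm i\theta\mathbf 1_N(j)}\,\Phi_{W\setminus\{j\},a'},\qquad 1-a_k'=(1-a_k)(1-p_{jk}). \tag{9}
$$
If $a=0$, then $x=0$ and $\Phi_{W,a}\equiv1$.

### C.3 Decay of the transform

For a given state, put $\mu=\sum_{k\in N\cap W}x_k$, $M=H\operatorname{diag}(1-x)$ and $\nu=x-M^\top x$. Then
$$
\nu_k=x_k-(1-x_k)v_k=1-(1-a_k)e^{-v_k}(1+v_k)\ge a_k\ge0. \tag{10}
$$
Write $\|\xi\|_x^2=\sum_kx_k\xi_k^2$. Cauchy–Schwarz gives $(M^t\xi)^2\le(M^t\mathbf 1)(M^t\xi^2)$, and (10) gives $x^\top M^t\le x^\top$. By (4), $\|M^t\xi\|_x^2\le\chi(1-1/\chi)^t\|\xi\|_x^2$. Since $\gamma^2(1-1/\chi)<1$,
$$
\Big\|\sum_{t\ge0}(\gamma M)^t\xi\Big\|_x\le C\|\xi\|_x . \tag{11}
$$
Define
$$
m_k=\max\Big\{\mathbf 1_N(k),\ \sup_{\theta\in\mathcal R\setminus\{0\}}|\boldsymbol\zeta_k(\theta)|/|\theta|\Big\}.
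$$

**Lemma C.3.** For every state, $m\le h$, $\ \sum_kx_km_k^2\le C\mu$ and $\sum_ka_km_k\le C\mu$.

*Proof.* By (7) and (8), $m\le\mathbf 1_N+\gamma Mm$. This gives the first claim, and with (11) the second. The other bound on $|\boldsymbol\eta|$ in (7) gives $m\le\mathbf 1_N+M(m+Cm^2)$. Multiplying by $x^\top$ and using (10) yields
$$
a^\top m\le\nu^\top m\le\mu+C\|m\|_x^2\le C\mu. \qquad ∎
$$

**Lemma C.4 (Gaussian decay).** Suppose $1-a_k\ge e^{-\chi}$ for all but at most one $k\in W$. Then, for $|J|\le2$, $|\vartheta|\le\pi$ and $|\tau|\le\delta$,
$$
|\Phi^J(\theta)|\le C\exp(-\tau\mu-c\mu\vartheta^2+C\mu\tau^2).
$$

*Proof.* Let $\Pi_k=D_ke^{x_k\zeta_k}$. Then
$$
\Phi^J=e^{\mathrm i\theta\mu}\prod_{k\notin J}\Pi_k\prod_{k\in J}e^{x_k\zeta_k}, \tag{12}
$$
and the last product is bounded because $|\zeta_k|\le C$ on $\mathcal R$.

*Step 1: real frequencies.* Take $\theta=\vartheta$. Put $\kappa_k=\operatorname{Re}u_k-x_k|u_k|^2/2\ge0$ and $r=\operatorname{Re}w=M\kappa$. Since $|D_k|^2=1-2x_k\kappa_k$,
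$$
|\Pi_k(\vartheta)|\le e^{-x_k(\kappa_k-r_k)},\qquad \sum_kx_k(\kappa_k-r_k)=\nu^\top\kappa\ge0. \tag{13}
$$
Let $\xi_k=(1-x_k)|u_k|^2/2\in[0,2]$ and $\varphi(r)=(1-e^{-2r})/2$. The identity $|1-u_k|^2=e^{-2r_k}$ shows that
$$
\kappa=\xi+\varphi(M\kappa).
$$
The function $\varphi$ is increasing, and $r-r^2\le\varphi(r)\le r$ for $r\ge0$.

For $s\in(0,1]$, iterate the map $g\mapsto s\xi+\varphi(Mg)$ from zero. The iterates increase to a fixed point $\kappa^s$ with $\kappa^s\le\kappa$ and $\kappa^s\le s\sum_tM^t\xi$. By (10) and (11),
$$
\nu^\top\kappa\ge\nu^\top\kappa^s=x^\top(\kappa^s-M\kappa^s)\ge s\,x^\top\xi-\|M\kappa^s\|_x^2\ge(s-Cs^2)\,x^\top\xi .
$$
A small constant $s$ gives $\nu^\top\kappa\ge c\,x^\top\xi$.

We next bound $x^\top\xi$ from below. We have $|y_l|\le(1-x_l)|u_l|$, and $(1-x_l)v_l\le x_l$ by (10). Hence
$$
\sum_kx_k|w_k|^2\le\lambda\sum_lv_l|y_l|^2\le2\lambda\,x^\top\xi .
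$$
For $k\in N\cap W$ we have $|1-e^{\mathrm i\vartheta}|\le|u_k|+|w_k|$. Therefore
$$
|1-e^{\mathrm i\vartheta}|^2\sum_{k\in N\cap W}x_k(1-x_k)\le C\,x^\top\xi.
$$
By hypothesis, $1-x_k\ge e^{-2\chi}$ for all but one $k$. We conclude that $\nu^\top\kappa\ge c\mu\vartheta^2-C$.

*Step 2: complex frequencies.* On $\mathcal R$ we have $|w_k|\le Cm_k$, and by periodicity this holds on the strip $|\tau|\le2\delta$. Cauchy's estimate gives $|\partial_\theta\zeta_k|\le Cm_k$ for $|\tau|\le\delta$. Since $\partial\Pi_k/\partial\zeta_k=x_k(1-x_k)u_ke^{x_k\zeta_k}$,
$$
|\Pi_k(\theta)-\Pi_k(\vartheta)|\le Cx_km_k^2|\tau||\theta|.
$$
The exponents in (13) are bounded, so
$$
|\Pi_k(\theta)|\le\exp\big(-x_k(\kappa_k-r_k)+Cx_km_k^2|\tau||\theta|\big).
$$
Each of these exponents is also bounded, so omitting two of them costs a constant factor. Step 1 and Lemma C.3 now give
$$
\prod_{k\notin J}|\Pi_k(\theta)|\le C\exp(-c\mu\vartheta^2+C\mu|\tau||\theta|).
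$$
Apply Young's inequality to $|\tau||\vartheta|$ and use (12). ∎

For real $\theta$ and any state, the exponents in (13) are bounded and have a nonnegative sum. Errors of size $\epsilon'/n$ in $x$ and $w$ therefore change (3) by at most $C\epsilon'$. Together with the contractions in Lemma C.2, this gives the sweep count in Section 4.2.

### C.4 The transform is nearly affine

In this subsection, $(W,a^\circ)$ is a state with $a^\circ\ne0$ and $1-a_k^\circ\ge e^{-\chi}$ for all $k$. A superscript $\circ$ marks quantities evaluated at this state. **Choose $j$ to minimize $m_k^\circ$ among the nodes with $a_k^\circ>0$.** Put
$$
\ell=\min\{1,\lambda+\|a^\circ\|_1\},\qquad \beta=\ell\,b_j+(Hb)_j .
$$
Note that $\lambda\le\chi\ell$. Let $a_j$ vary over $[0,1]$ with the other coordinates fixed, and let dots denote derivatives in $a_j$.

**Lemma C.5.** For all $a_j\in[0,1]$ and $\theta\in\mathcal R$, we have $|\mu-\mu^\circ|\le C$ and
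$$
|\ddot\Phi_{W,a}(\theta)|\le C\varepsilon\beta\,|\theta|\,(1+\mu^\circ|\theta|^2)\max_{|J|\le2}|\Phi^J(\theta)| .
$$

*Proof.* *Step 1: forward derivatives.* Differentiating (6) gives
$$
\dot x_k=\mathbf 1_{k=j}e^{-v_j}+(1-x_k)\dot v_k,\qquad
\ddot x_k=-\mathbf 1_{k=j}e^{-v_j}\dot v_j-\dot x_k\dot v_k+(1-x_k)\ddot v_k .
$$
With (5), these yield in turn
$$
0\le\dot x_k\le\Gamma_{jk},\quad 0\le\dot v_k\le T_{jk},\quad
|\ddot x_k|\le C\varepsilon(\Gamma^2)_{jk},\quad |\ddot v_k|\le C\varepsilon(\Gamma^2H)_{jk}. \tag{14}
$$
In particular, $|\mu-\mu^\circ|\le h_j\le C$.

*Step 2: backward derivatives.* Let $g_k=\sum_lT_{kl}h_l\Gamma_{jl}$. Differentiate (8), and use (7), (14) and $|\boldsymbol\zeta_l|\le|\theta|h_l$. This gives
$$
|\dot{\boldsymbol\zeta}_k|\le\sum_lH_{kl}\big(C|\theta|h_l\Gamma_{jl}+\gamma|\dot{\boldsymbol\zeta}_l|\big),
\qquad\text{and hence}\qquad |\dot{\boldsymbol\zeta}_k|\le C|\theta|g_k .
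$$
By (5),
$$
\max_kg_k\le C\varepsilon b_j,\qquad \sum_kg_k\le C\lambda b_j,\qquad
g_j\le C\varepsilon\big(\lambda b_j+(Hb)_j\big)\le C\varepsilon\min\{\lambda,\beta\}. \tag{15}
$$

Differentiating (8) twice gives
$$
|\ddot{\boldsymbol\zeta}_k|\le\sum_lH_{kl}\big(C\mathbf 1_{l=j}|\boldsymbol\zeta_j|^2+C\varrho_l+\gamma|\ddot{\boldsymbol\zeta}_l|\big),
$$
where
$$
\varrho_l=|\boldsymbol\zeta_l||\ddot x_l|+\mathbf 1_{l\ne j}|\boldsymbol\zeta_l|^2\dot x_l^2+\dot x_l|\dot{\boldsymbol\zeta}_l|+|\dot{\boldsymbol\zeta}_l|^2 .
$$
Thus $|\ddot{\boldsymbol\zeta}_k|\le CT_{kj}|\boldsymbol\zeta_j|^2+C(T\varrho)_k$. For $l\ne j$ we have $\dot x_l\le C\varepsilon$, so (14) and (15) give $\sum_l\varrho_l\le C\varepsilon|\theta|b_j$. Define
$$
Z_1=\sum_kx_km_kg_k,\qquad Z_2=\sum_kx_km_k^2T_{jk}.
$$
We have $T_{kj}m_j\le g_k$, and the column sums of $T$ are at most $C\lambda$. Also $\sum_kh_k|\ddot v_k|\le C\varepsilon(Hb)_j$ by (14). Therefore
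$$
\sum_kx_k|\boldsymbol\zeta_k|\big(|\ddot{\boldsymbol\zeta}_k|+|\ddot v_k|\big)\le C\varepsilon\beta|\theta|+C|\theta|^3m_jZ_1 . \tag{16}
$$

*Step 3: cancellation.* Put $B_k=\dot v_ky_k+x_k\dot\zeta_k$. The derivative of $x^\top w=x^\top Hy$ is $\sum_kB_k$. With $R_k=\dot D_k+D_kB_k$, the product rule gives $\dot\Phi=\sum_kR_k\Phi^{\{k\}}$ and
$$
\ddot\Phi=\sum_k(\dot R_k+R_kB_k)\,\Phi^{\{k\}}+\sum_{k\ne l}R_kR_l\,\Phi^{\{k,l\}} . \tag{17}
$$
Substitute $\dot D_k=-\dot x_ku_k-x_k(1-u_k)\dot\zeta_k$ and the formula for $\dot x_k$. The leading terms cancel, leaving
$$
R_k=-\mathbf 1_{k=j}e^{-v_j}u_j+Q_k,\qquad
Q_k=x_k(1-x_k)\Big[u_k\dot\zeta_k-\big(u_k^2+\tfrac12D_ku_ku_k^*\big)\dot v_k\Big].
$$

*Step 4: the first sum in (17).* We have $|B_k|\le C|\theta|(h_kT_{jk}+g_k)$. The term $-e^{-v_j}u_j$ contributes at most $C|\theta|(T_{jj}h_j+g_j)\le C\varepsilon\beta|\theta|$ to $|\dot R_j+R_jB_j|$.

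Let $s_k=\dot v_k+|\dot{\boldsymbol\zeta}_k|$. By (5), (14) and (15), $s_k\le C\varepsilon$ for all $k$, and $s_j\le C\varepsilon\lambda$. The formula for $Q_k$ gives
$$
|\dot Q_k|+|Q_kB_k|\le C|\theta|(h_k\Gamma_{jk}+g_k)s_k+Cx_k|\boldsymbol\zeta_k|\big(|\ddot{\boldsymbol\zeta}_k|+|\ddot v_k|\big).
$$
The first terms on the right sum to at most $C\varepsilon|\theta|(\lambda b_j+(Th)_j)$. The second are covered by (16). Hence
$$
\sum_k|\dot R_k+R_kB_k|\le C\varepsilon\beta|\theta|+C|\theta|^3m_jZ_1 .
$$

*Step 5: the second sum in (17).* We have $|u_j|\le C|\theta|m_j$ and $\sum_k|Q_k|\le C|\theta|^2(Z_1+Z_2)$. Since $k\ne l$, the term $u_j^2$ does not occur. As $|\theta|$ is bounded,
$$
\sum_{k\ne l}|R_kR_l|\le C|\theta|^3\big(m_jZ_1+m_jZ_2+Z_1^2+Z_2^2\big).
$$
It remains to bound each of these four terms by $C\varepsilon\beta(1+\mu^\circ)$.

From $x\le a+H^\top x$ we get $x\le\Gamma^\top a$. So $\bar x:=\sum_{k\ne j}x_k\le C(\lambda+\|a^\circ\|_1)$. We also use the inequality $\min\{\mu,s\}\le(1+\mu)\min\{1,s\}$ for $s\ge0$.

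- By Cauchy–Schwarz, Lemma C.3 and (15), $Z_1^2\le C\mu\sum_kg_k^2\le C\mu\varepsilon\lambda b_j$.
- We have both $Z_2\le C\varepsilon\mu$ and $Z_2\le C(Th)_j$. So $Z_2^2\le C\varepsilon\mu(Hb)_j$.
- Separating $k=j$ gives $Z_2\le C\varepsilon(\lambda+\min\{\mu,\bar x\})\le C\varepsilon\ell(1+\mu)$. Since $m_j\le b_j$, this bounds $m_jZ_2$.
- Since $|\dot{\boldsymbol\zeta}_j|\le C\varepsilon|\theta|$, we have $m_j\le m_j^\circ+C\varepsilon$. By (15), $Z_1\le C\lambda b_j$ and $Z_1\le Cg_j+C\varepsilon b_j\bar x$. Hence $m_jZ_1\le C\varepsilon\beta+C\varepsilon b_jm_j^\circ\bar x$. The choice of $j$ and Lemma C.3 give
$$
m_j^\circ\|a^\circ\|_1\le\sum_ka_k^\circ m_k^\circ\le C\min\{\mu^\circ,\|a^\circ\|_1\}.
$$
Thus $m_j^\circ\bar x\le C\ell(1+\mu^\circ)$, which bounds $m_jZ_1$. ∎

We now pass from transforms to responses. Let
$$
\Delta=a_j^\circ\,\Phi_{W,a}\big|_{a_j=1}+(1-a_j^\circ)\,\Phi_{W,a}\big|_{a_j=0}-\Phi_{W,a^\circ}.
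$$

**Lemma C.6 (One-step error).** For every integer $k$, $\ |\langle f,e^{\mathrm ik\theta}\Delta\rangle|\le C\varepsilon L(f)\,a_j^\circ\beta$.

*Proof.* The remainder formula for linear interpolation gives $|\Delta|\le a_j^\circ\sup_{a_j}|\ddot\Phi_{W,a}|$. Since $\Delta(0)=0$, the function $\Xi=\Delta/(e^{\mathrm i\theta}-1)$ is holomorphic and periodic on the strip $|\tau|<4\delta$. On $\mathcal R$ we have $|e^{\mathrm i\theta}-1|\ge c|\theta|$.

Put $\varsigma=\sqrt{1+\mu^\circ}$. For $\tau=\pm\delta/\varsigma$ and $|\vartheta|\le\pi$, Lemmas C.4 and C.5 give
$$
|\Xi(\theta)|\le C\varepsilon a_j^\circ\beta\,e^{-\tau\mu^\circ-c\mu^\circ\vartheta^2}.
$$
Write $\Xi=\sum_{l\in\mathbb Z}\Xi_le^{\mathrm il\theta}$. Shift the integral defining $\Xi_l$ to height $\tau$, choosing the sign so that $\tau(l-\mu^\circ)\le0$. Then
$$
|\Xi_l|\le C\varepsilon a_j^\circ\beta\,\varsigma^{-1}e^{-\delta|l-\mu^\circ|/\varsigma},
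\qquad\text{so}\qquad \sum_l|\Xi_l|\le C\varepsilon a_j^\circ\beta .
$$
Finally, $\langle f,e^{\mathrm il\theta}\rangle=f(l)$ for every integer $l$. Hence
$$
\langle f,e^{\mathrm ik\theta}\Delta\rangle=\sum_l\Xi_l\big(f(k+l+1)-f(k+l)\big),
$$
and the claim follows. ∎

### C.5 Proof of Theorem 4.1

Fix a channel and write $A=A(S)$. We reveal $A$ gradually, starting with the discovered set $S$. Let $W$ be the set of undiscovered nodes. For $k\in W$, let $a_k$ be the probability that some unexamined edge from a discovered node to $k$ is live. Then $1-a_k\ge e^{-\lambda}\ge e^{-\chi}$, and $\|a\|_1$ is at most $\lambda$ times the number of discovered nodes.

While $a\ne0$, choose $j$ as in Appendix C.4 and examine all unexamined edges from discovered nodes to $j$. With conditional probability $1-a_j$ none is live, and $a_j$ becomes $0$. Otherwise $j$ is discovered, and the state changes as in (9). Each step examines a new edge, so the process stops within $|E|$ steps. At that point the discovered set is almost surely $A$.

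Let $k$ count the discovered nodes in $N$, and put $\Psi=\langle f,e^{\mathrm ik\theta}\Phi_{W,a}\rangle$. By repeated use of (9), the initial value of $\Psi$ is $\langle f,\Phi_{N,S}\rangle$. Its final value is $f(K_N(S))$, because $a=0$ at the end. By (9) again, its conditional expected increment in one step is $\langle f,e^{\mathrm ik\theta}\Delta\rangle$. Lemma C.6 gives
$$
\big|\mathbb Ef(K_N(S))-\langle f,\Phi_{N,S}\rangle\big|\le C\varepsilon L(f)\,\mathbb E\sum_{\text{steps}}a_j\beta .
$$

The weight $\beta$ is determined before the step, and the step discovers $j$ with probability $a_j$. The last expectation is therefore the expected sum of $\beta$ over successful steps. Before such a step at most $|A|-1$ nodes have been discovered, so $\ell\le\min\{1,\lambda|A|\}$. Thus
$$
\big|\mathbb Ef(K_N(S))-\langle f,\Phi_{N,S}\rangle\big|
\le C\varepsilon L(f)\,\mathbb E\sum_{j\in A\setminus S}\Big(\min\{1,\lambda|A|\}\,b_j+(Hb)_j\Big). \tag{18}
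$$
The column-sum bounds give $\sum_j(b_j+(Hb)_j)\le C|N|$. So (18) is at most $C\varepsilon L(f)|N|$.

Now sum (18) over all channels. The vector $b=\Gamma^3\mathbf 1_N$ is linear in $\mathbf 1_N$, and $\sum_{\mathcal C}L(f)\mathbf 1_N\le\Lambda\mathbf 1$. Hence $\sum_{\mathcal C}L(f)b\le C\Lambda\mathbf 1$ and $\sum_{\mathcal C}L(f)Hb\le C\lambda\Lambda\mathbf 1$. Also $\lambda\le\chi\min\{1,\lambda K\}$. With $X=|A\setminus S|$, we obtain
$$
|F(S)-F^\dagger(S)|\le C\varepsilon\Lambda\,\mathbb E\big[X\min\{1,\lambda(K+X)\}\big].
$$
By Lemma C.1, the expectation is at most
$$
\min\big\{\mathbb EX,\ \lambda(K+1)\mathbb EX+\lambda\,\mathbb EX(X-1)\big\}\le C\psi .
$$
This proves the welfare bound. Applying it to a list consisting of one channel gives the remaining bound $C\varepsilon L(f)\psi$. ∎

### C.6 Proofs of Corollaries 4.2 and 4.3

For Corollary 4.2, we have $\lambda\le2d_{\max}\varepsilon\le1/2$. So $\chi=2$ is admissible, and $\psi\le4K^2d_{\max}^2\varepsilon^2$.

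For Corollary 4.3, let $F'$ be the exact welfare under the fitted responses. Then $|F'-F|\le e_{\rm stat}$. Theorem 4.1 needs no shape condition, so it applies to the fitted responses and gives $|\widehat F^\dagger-F'|\le C\varepsilon\widehat\Lambda\psi$.

The transfer to seeds is the argument of Cao et al. If $S^\star$ maximizes $F$, then
$$
F(\widehat S)\ge\rho\widehat F^\dagger(S^\star)-e_{\rm tot}\ge\rho F(S^\star)-(1+\rho)e_{\rm tot}. \qquad ∎
$$

### C.7 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* For a channel, write $K_N(S)=k_0+U$ with $k_0=|N\cap S|$. Let
$$
g(t)=f(k_0+t)-f(k_0)-t\big(f(k_0+1)-f(k_0)\big),
$$
with $f$ interpolated linearly. Then $|g(t)|\le2L(f)(t-1)_+$ for $t\ge0$. By Jensen's inequality, the error of the channel is
$$
|\mathbb Eg(U)-g(\mathbb EU)|\le4L(f)\,\mathbb E(U-1)_+\le4L(f)\,\mathbb E[U\mathbf 1_{X\ge2}].
$$
The sum over channels is at most $4\Lambda\,\mathbb E[X\mathbf 1_{X\ge2}]\le4\Lambda\min\{\mathbb EX,\mathbb EX(X-1)\}$. Apply Lemma C.1. ∎

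*Proof of Proposition 5.2.* Take $K$ disjoint copies of the following graph. It has a seed $s$, two layers $V_1,V_2$ of $d$ nodes each, and an observer. Its edges run from $s$ to every node of $V_1\cup V_2$, and from every node of $V_1$ to every node of $V_2$. Let $q=1-(1-\varepsilon^2)^d\le\varepsilon$. We use two assignments of probabilities.

- In model I, the edges $s\to V_1$ and $V_1\to V_2$ have probability $\varepsilon$.
- In model II, the edges $s\to V_1$ have probability $\varepsilon$, and the edges $s\to V_2$ have probability $q$.

All other probabilities are zero. In both models $d\varepsilon\le\lambda\le4d\varepsilon\le1/2$. The activation probabilities also agree: they equal $\varepsilon$ on $V_1$ and $q$ on $V_2$.

(a) Give the observer the source set $V_1\cup V_2$ and the concave response $\min\{k,1\}$. Set all other outcomes to zero. The welfare of one copy is $1-(1-\varepsilon)^d$ in model I and $1-(1-\varepsilon)^d(1-q)^d$ in model II. These differ by
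$$
(1-\varepsilon)^d\big(1-(1-\varepsilon^2)^{d^2}\big)\ge(1-d\varepsilon)\big(1-e^{-(d\varepsilon)^2}\big)\ge(d\varepsilon)^2/2 .
$$
A first-moment surrogate takes the same value in both models. It therefore errs by at least $K(d\varepsilon)^2/4$ in one of them.

(b) Use model I, with $Y_i(z)=z_i$ on $V_2$ and all other outcomes zero. For $i\in V_2$, the channel $N=\{i\}$ has surrogate value $(1-\Phi_{N,S}(\pi))/2$.

Put $H_0=-\log(1-\varepsilon)$. Equation (1) gives $x_k=\varepsilon$ on $V_1$ and
$$
x_i=1-e^{-d\varepsilon H_0}=q+\tfrac12d\varepsilon^3+O(d\varepsilon^4).
$$
At $\theta=\pi$, equation (2) gives $u_i=2$, and $w_k=2H_0(1-x_i)^2=2\varepsilon+O(\varepsilon^2)$ for $k\in V_1$ in the same copy. Each such $k$ contributes the factor
$$
(1-\varepsilon+\varepsilon e^{-w_k})e^{\varepsilon w_k}=1+2\varepsilon^3+O(\varepsilon^4)
$$
to (3). Node $i$ contributes $1-2x_i$, and all other factors equal one.

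The surrogate value is therefore $x_i-d\varepsilon^3+O(d\varepsilon^4)=q-\tfrac12d\varepsilon^3+O(d\varepsilon^4)$. The true value is $q$. Summing over the $Kd$ nodes of the second layers proves the claim. ∎
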